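# A Stretched-Exponential Smoothed Lower Bound for the Cyclic Hartigan–Wong Method with k-means++ Seeding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Hartigan–Wong method for $k$-means clustering does not have polynomial smoothed running time, even when it is seeded by $k$-means++ and visits the points cyclically. In a fixed dimension, we construct instances with $n$ points and $k=n^{\Theta(1)}$ clusters on which the method takes $2^{n^{\Omega(1)}}$ iterations with probability $1-o(1)$, under Gaussian noise of a suitable standard deviation $\sigma=1/\mathrm{poly}(n)$. The bound holds for every visiting order, and also for uniformly random improving moves. This refutes a conjecture of Telgarsky and Vattani without letting an adversary choose the initial clustering or the moves after seeing the noise. In the same setting, predicting the output of the method is PSPACE-hard under randomized reductions.

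## 1 Introduction

The $k$-means problem asks for a partition of a finite set $\mathcal X\subseteq\mathbb R^d$ into $k$ clusters that minimizes the total squared distance from the points to the centers of their clusters. A common approach is to choose an initial clustering by $k$-means++ [2] and then improve it by local search.

The best-known local search algorithm for this problem is Lloyd's method. It can need exponentially many iterations in the plane [12], but such instances are fragile. Arthur, Manthey and Röglin [1] proved that Gaussian noise of standard deviation $\sigma$ reduces the expected number of iterations to $\mathrm{poly}(n,1/\sigma)$.

The Hartigan–Wong method [4] instead moves one point at a time, whenever this lowers the objective. Telgarsky and Vattani [11] showed that it can escape from local optima of Lloyd's method, and conjectured that it also has polynomial smoothed running time. Manthey and van Rhijn [8] gave an exponentially long execution on the line and a smoothed upper bound of $k^{12kd}\cdot\mathrm{poly}(n,k,d,1/\sigma)$. They expected the factor $k^{12kd}$ to be removable. Manthey, Morawietz, van Rhijn and Sommer [7] later proved PLS- and PSPACE-completeness results for unperturbed instances of unbounded dimension.

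Smoothed upper bounds usually cover every initial solution and every sequence of improving moves. A counterexample to such a bound may therefore say little about the algorithm as it is run. For instance, Michel and Scott [9] proved a smoothed lower bound of $2^{\Omega(\sqrt n)}$ for 3-Flip on Max-Cut. Their execution begins with moves selected, with full knowledge of the noise, to cancel that noise, and they leave natural pivot rules open. The more relevant question is whether noise makes the Hartigan–Wong method fast under a standard initialization and a standard pivot rule.

We show that it does not. A *sweep rule* works in sweeps. Each sweep examines every point once, in any order, and moves the examined point if it has an improving move. The usual cyclic rule is an example. The *random rule* picks an improving move uniformly at random in each iteration.

**Theorem 1.** *There are constants $d\in\mathbb N$ and $c,C>0$ such that for infinitely many $n$ there exist a set $\mathcal Y\subseteq[0,1]^d$ of $n$ points, a number $k=n^{\Theta(1)}$, and a $k$-clustering $\mathcal C^0$ of $\mathcal Y$ with the following property. Perturb the points independently by Gaussian noise of standard deviation $\sigma=n^{-C}$. Then, with probability $1-o(1)$:*

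1. *$k$-means++ on the perturbed points returns $\mathcal C^0$;*
2. *started from $\mathcal C^0$, the Hartigan–Wong method takes at least $2^{n^c}$ iterations under every sweep rule, and also under the random rule.*

In particular, even for fixed $d$, the factor $k^{12kd}$ in [8] cannot be replaced by $2^{k^{o(1)}}$. The long executions can also carry out arbitrary computations.

**Theorem 2.** *For every language in PSPACE, there is a randomized polynomial-time algorithm that maps a word to $n$ points in $[0,1]^d$, two of them marked, together with $k$ and $\sigma=1/\mathrm{poly}(n)$, such that the following holds with probability $1-o(1)$. After the perturbation, $k$-means++ followed by any sweep rule or by the random rule ends with the marked points in the same cluster if and only if the word is in the language.*

An exponentially long execution needs exponentially small gains, whereas the noise is of inverse polynomial size. In our instances, the execution itself measures the noise and cancels it. One part of the instance, the *controller*, is insensitive to noise and runs a program for polynomially many steps. It adjusts the cluster centers of the other parts, the *machines*. Finding the right adjustments requires solving random subset sum problems to exponential precision, for which the controller has too little time. We resolve this by bootstrapping. A machine that is accurate enough to run for $2^L$ steps solves the subset sum problems needed to adjust a machine that runs for $2^{L+1}$ steps.

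Several ingredients have earlier sources. Cancelling noise by random subset sums [6] is the idea of Michel and Scott [9]. Our subset sum algorithm works in layers, like the differencing method of Karmarkar and Karp [5]. Our measurements adapt the self-correction of linear functions [3]. The machines use handshakes and Muller C-elements from asynchronous circuit design [10], and the embedding uses the classical neighborliness of the trigonometric moment curve.

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm and its operator norm. For a finite set $S\subseteq\mathbb R^d$, let $\mathrm{cm}(S)$ be its center of mass and let $\Phi(S)=\sum_{x\in S}\|x-\mathrm{cm}(S)\|^2$. Moving $x$ from cluster $S$ to cluster $S'$ has gain [11]
$$\frac{\#S}{\#S-1}\|x-\mathrm{cm}(S)\|^2-\frac{\#S'}{\#S'+1}\|x-\mathrm{cm}(S')\|^2. \tag{1}$$
An iteration performs one move of positive gain.

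The $k$-means++ algorithm picks a first seed uniformly among the points. It picks each further seed with probability proportional to its squared distance from the nearest earlier seed. Finally, every point joins its nearest seed.

**Lemma 3.** *Let $S$ consist of $W$ points with center $a$, and let $U$ be disjoint from $S$. Put $f_x=\frac W{W+1}\|x-a\|^2$ and $E_{xy}=\|x-y\|^2-f_x-f_y$. Then*
$$\Phi(S\cup U)-\Phi(S)=\sum_{x\in U}f_x+\frac1{W+\#U}\sum_{\{x,y\}\subseteq U}E_{xy}.$$

*Proof.* The left side equals $\sum_x\|x-a\|^2-\|\sum_x(x-a)\|^2/(W+\#U)$. Substitute $\|\sum_x(x-a)\|^2=\#U\sum_x\|x-a\|^2-\sum_{\{x,y\}}\|x-y\|^2$, and then the definitions of $f$ and $E$. ∎

**Parameters.** The main parameter is a large integer $N$. We put $\nu=N^{C_0}$ and $W=\nu^{40}$, where the integer constant $C_0$ is chosen last. Exponents written as $\nu^{O(1)}$ are absolute. Exponents written as $N^{O(1)}$ may depend on other constants, but never on $C_0$. Thus every quantity $N^{O(1)}$ can be made smaller than a given fixed power of $\nu$.

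**Rounds.** A *round* is a stretch of iterations in which some point moves $N^2$ times. An execution is *paced* if every point that has an improving move throughout a round moves during that round. Sweep rules are paced, because three moves of one point enclose a complete sweep. We consider only paced executions until the proof of Theorem 1, where we treat the random rule.

## 3 Exponentially Long Computations

We first describe the machines abstractly. Their gates are separated by long wires, which we will need in order to cancel the noise.

A *network* consists of *cells* and *bits*. A bit $x$ has two cells $s_0(x)$ and $s_1(x)$, and it lies in $s_b(x)$ when its value is $b$. Two bits have at most one cell in common. If they have one, they are either *linked* or *in conflict*. A state is *legal* if no two conflicting bits lie in the same cell.

Write $\chi_x=1$ for value 1 and $\chi_x=-1$ for value 0. The energy of a state is
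$$\Psi=-\sum_{\text{links }xy}w_{xy}\chi_x\chi_y-\sum_x\theta_x\chi_x .$$
A step flips one bit, keeps the state legal, and decreases $\Psi$. So $x$ tends to take the sign of its *field* $\theta_x+\sum_yw_{xy}\chi_y$. Unspecified weights and values $\theta_x$ are zero. Rounds and paced executions are defined as above.

### 3.1 Formal Construction

**Wires.** A wire is a sequence of bits $x_0,\dots,x_M$, where $100\le M\le N^{O(1)}$. Consecutive bits share a cell and are linked. The absolute link weights decrease linearly, and the last is at most half of the first. Each inner bit therefore copies its predecessor. A wire can negate its signal by having one negative link.

**Gates.** A gate is a cell with three pairwise linked bits, each an end of a wire. It has a *unit* $\omega$, and its output wires start with weight $\omega$.

In a *fork*, one input bit is linked with weight $2\omega$ to each of two output bits, and the input wire ends with weight $5\omega$. Both outputs copy the input.

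The other gates have two input bits and one output bit $y$. Each input wire ends with twice the weight of the link from its last bit to $y$, so the input bits copy their predecessors.

| Gate | Links to $y$ | $\theta_y$ | Behavior of $y$ |
|---|---|---|---|
| AND | $2\omega,\ 2\omega$ | $-2\omega$ | conjunction of the inputs |
| OR | $2\omega,\ 2\omega$ | $2\omega$ | disjunction of the inputs |
| join | $\omega,\ \omega$ | $0$ | copies the inputs if they agree, and holds otherwise |
| latch | clock $2\omega$, data $\kappa\omega$ | $-\omega$ | is 0 under clock 0; under clock 1, rises if the data is 1 and then holds |

Here $\kappa>0$ is a small constant. A value is held by the next bit on the output wire, once that bit has copied it.

**Interlocks and windows.** An *interlock* between value $b$ on one wire and value $b'$ on another merges a cell of the first wire with a cell of the second. The two bits from the first wire lie in the merged cell at value $b$, and the two from the second at value $b'$. Bits from different wires are in conflict. Thus neither value can pass this cell while the other is present there.

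A *window* is an ordinary cell of a wire whose two bits lie in it at value 1. No bit belongs to two cells that are interlocks or windows.

**Delays.** A *delay* is a subnetwork with an input wire, an output wire, and two stable rest states, in which both wires carry 0 or both carry 1. We require the following. If the input is changed at rest and then kept, every maximal execution ends in the other rest state. Moreover, the last bit of the output flips exactly once, in the last step. We call this a *transition*. A plain wire is a delay.

Given a delay $X$, define $\mathsf D(X)$ as follows.

- The input is forked. It is the clock of a latch $P$, and its negation is the clock of a latch $P'$. The outputs of both latches are forked.
- An AND gate feeds $\neg P\wedge\neg P'$ into $X$.
- The output of $X$ is forked into wires $r$ and $r'$, which are the data of $P$ and $P'$.
- A join of $P$ and $\neg P'$ drives the output wire $o$.

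The wire $o$ passes through four interlocks, in this order:

1. $o=1$ against $r=1$, at the last link of $r$;
2. $o=0$ against $r'=1$, at the last link of $r'$;
3. $o=1$ against $r=1$, at the first link of $r$;
4. $o=0$ against $r'=1$, at the first link of $r'$.

In rest state $b$ we have $P=o=b$, $P'=1-b$ and $r=r'=0$, and $X$ is in rest state 0.

### 3.2 Analyzing Executions

**Lemma 4.** *$\mathsf D(X)$ is a delay, and each of its transitions contains two transitions of $X$.*

*Proof.* Let the input rise. Then $P'$ falls, while $P$ waits for its data. The input of $X$ therefore rises, and $X$ makes a transition. Interlock 4 keeps even the first bit of $r'$ at 0, so the signal travels only along $r$. When it and the clock have both arrived, $P$ rises.

Two things now happen concurrently. The join rises, but the change on $o$ is stopped at interlock 1. Also, the input of $X$ falls, $X$ makes a second transition, and $r$ falls. Interlock 1 opens only when the last bit of $r$ has fallen. Once the change on $o$ passes it, every other change has reached the end of its wire and $X$ is at rest. The remaining interlocks are open, and $o$ completes the transition.

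A falling input is symmetric, with $P$ and $r$ exchanged with $P'$ and $r'$. ∎

**Lemma 5.** *Fix a one-tape Turing machine and a tape length $Q=N^{O(1)}$. Let $L\le N$ exceed a sufficiently large multiple of $\log N$. There is a network $\mathcal M_L$ with $N^{O(1)}$ bits, in which every wire connects two gates, with the following properties.*

1. *The bits of each wire have a common unit $\omega_x\in[10^{-5L},1]$. Bits that share a cell have units within a constant factor. The weights at $x$ and $\theta_x$ are $O(\omega_x)$, and the field of $x$ has absolute value $\Omega(\omega_x/M)$ in every state.*
2. *For each input on which the Turing machine halts within $2^L$ steps and space $Q$, there is an easily computed legal state in which only one bit, the* starter*, can flip. Every maximal paced execution from it has between $2^L$ and $2^{O(N)}$ steps. A designated window eventually becomes occupied, and from then on other designated windows show the final tape.*

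*Proof.* The *core* consists of three copies of $\mathsf D^\ell(\text{wire})$ in series, each preceded by a fork. Call the side outputs of these forks $t_0,t_1,t_2$. They do not influence the main line, so the core is a delay. The *clock* is $\mathsf D^L(\text{core})$. We lead its output wire back into its first fork and put the designated window on that wire, after the interlocks. The input bit of this fork is the starter. It has $\theta=5\omega$, and the wire into it ends with weight $2\kappa\omega$. The starter thus rises once and stays, and the core makes $2^L$ transitions.

Encode the Turing machine as a cellular automaton on a cycle. Represent each binary digit of its state by two rails, of which exactly one is 1. One step is then computed by a constant-depth circuit of forks, ANDs and ORs that uses every rail. This circuit maps the all-zero word to itself.

Take three banks of latches, with one latch per rail. Bank $i$ supplies the data of bank $i+1 \bmod 3$ through a copy of the circuit. Banks $0,1,2$ are clocked by $t_0,t_2,\neg t_1$ through balanced trees of forks. The set of banks with clock 1 then cycles through
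$$\{2\},\ \{2,0\},\ \{0\},\ \{0,1\},\ \{1\},\ \{1,2\}.$$
Initially bank 2 holds the input, the other banks are zero, and all wires have settled.

When a bank is enabled, it loads the next configuration, and its successor is disabled. When a bank is disabled, it clears, and its successor holds. In either case each bit outside the clock flips at most once, and a bit that can flip remains able to until it does. So everything settles within $O(QM)$ rounds. Each change of some $t_i$ is followed by a transition of $\mathsf D^\ell(\text{wire})$, which contains $\lfloor2^\ell/N^2\rfloor$ rounds. A suitable $\ell=O(\log N)$ therefore gives enough time. Two transitions of the core simulate three steps, and the result ends up in bank 2. We put windows on the output wires of that bank. This proves the second property.

To assign units, delete the data wires of all latches and the wire into the starter. The remaining graph of gates is acyclic. Let $h$ be the length of a longest path to a gate, and give that gate the unit $10^{-h}$. Then $h\le4L+O(\log N)\le5L$. Gates connected by any wire have depths within $O(1)$, and so do the starting gates of interlocked wires. For small constant $\kappa$, every wire therefore ends with at most half its starting weight. Give each wire the unit of its starting gate. The bounds on the fields follow from the listed weights. ∎

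## 4 Embedding into $k$-Means

We now build a point set that contains the machines and a controller. At this stage we control gains only up to $o(1/W)$. That suffices for the controller and for the conflicts. The much smaller energies $\Psi$ will be set in Section 5.

### 4.1 Blueprints

A *blueprint* has $k\le\nu$ clusters and at most $\nu$ *mobile points*. Each cluster $s$ has a *strength* $\alpha_s\in\{1,\nu^2,\nu^4\}$ and a *reference set* $R_s$ of mobile points. Each mobile point $x$ has:

- a *charge* $z_x\in\mathbb R^{d-6}$ of norm $O(1)$;
- a set $A_x$ of two or three allowed clusters;
- a *price* $\beta_{x,s}=O(\nu^4)$ for each $s\in A_x$.

For an assignment $x\mapsto s(x)\in A_x$, put
$$Z_s=\sum_{s(x)=s}z_x-\sum_{x\in R_s}z_x,\qquad \Pi=\sum_x\beta_{x,s(x)}-\frac12\sum_s\alpha_s\|Z_s\|^2 .$$

**Lemma 6.** *Every blueprint has a realization by $\nu^{\Theta(1)}$ points of norm $O(1)$, of the following form.*

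- *A mobile point is $x=(p_x,z_x)$, where $p_x\in\mathbb R^6$ has norm $O(\nu^{-4})$ and depends only on $k$, $A_x$ and the prices of $x$.*
- *Cluster $s$ has* fixed points *which, together with $R_s$, number $W/\alpha_s$ and have a center $a_s\in\mathbb R^6\times\{0\}$ of norm $O(\nu^{-4})$.*
- *The value $\|x-a_s\|^2-2\beta_{x,s}/W$ is the same for all $s\in A_x$.*

*The following statements hold even if every point is displaced by $o(1/W)$.*

1. *Suppose the fixed points are in their own clusters and the mobile points are in allowed clusters. Then only moves of mobile points to allowed clusters can be improving. Such a move has gain $\frac2W(\Delta\pm o(1))$, where $\Delta$ is the decrease of $\Pi$.*
2. *Suppose each mobile point has a cheapest cluster, by a margin of at least 1. Then, with probability $1-o(1)$, $k$-means++ puts each fixed point in its own cluster and each mobile point in its cheapest cluster.*

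*Proof.* Number the clusters, put $\varphi_s=2\pi s/k$, and let
$$a_s=\nu^{-4}(\cos\varphi_s,\sin\varphi_s,\cos2\varphi_s,\sin2\varphi_s,\cos3\varphi_s,\sin3\varphi_s,0,\dots,0).$$
These points have equal norms and pairwise distances at least $\nu^{-5}$.

The trigonometric polynomial $F_x(\varphi)=\prod_{s\in A_x}(1-\cos(\varphi-\varphi_s))$ has degree at most 3. It vanishes at the allowed clusters and is at least $\nu^{-6}$ at all others. Interpolation gives a trigonometric polynomial $F'_x$ of degree at most 1, with coefficients $O(\nu^6/W)$, that equals $2\beta_{x,s}/W$ at $\varphi_s$ for $s\in A_x$. Choose $p_x$ so that, up to a term independent of $s$,
$$\|x-a_s\|^2=\nu^{-8}F_x(\varphi_s)+F'_x(\varphi_s).$$
Place $\nu^7$ fixed points of $s$ at $a_s-\nu^{-7}\sum_{y\in R_s}(y-a_s)$, and the others at $a_s$.

The fixed points and the center of cluster $s$ are within $O(\nu^{-6})$ of $a_s$, so no fixed point has an improving move. The cost of cluster $s$ is
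$$\sum_{y\in s}\|y-a_s\|^2-\frac{\|Z_s\|^2+O(\nu^{-6})}{W/\alpha_s+O(\nu)}
=\sum_{y\in s}\|y-a_s\|^2-\frac{\alpha_s\|Z_s\|^2\pm o(1)}W .$$
This gives the stated gains. It also shows that a move to a cluster that is not allowed loses $\Omega(\nu^{-14})$. By (1), displacements of $o(1/W)$ change gains by $o(1/W)$.

For the second statement, call the points placed at $a_s$ a *pile*. The first seed lies in a pile with probability $1-o(1)$. Suppose the seeds so far lie in distinct piles. A pile without a seed has total sampling weight $\Omega(\nu^{36}\nu^{-10})$. The piles with seeds and the points outside piles together have weight $O(\nu^8)$. A union bound over the $k$ steps shows that every pile receives one seed with probability $1-o(1)$. The nearest seeds are then as claimed. ∎

### 4.2 The Controller

Let $e_0,e_1$ be two coordinate vectors of the charge space. A *two-way point* with charge $z$ has two allowed clusters, its *tail* $t$ and its *head* $h$, and a *threshold* $\vartheta$. We set its prices so that $\beta_h-\beta_t=\vartheta+\|z\|^2(\alpha_t+\alpha_h)/2$. Moving it from tail to head then decreases $\Pi$ by
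$$\langle z,\ \alpha_hZ_h-\alpha_tZ_t\rangle-\vartheta, \tag{2}$$
where the charges are taken before the move. The tail will always be the cheaper cluster. For clusters of strength greater than 1, the reference set consists of the points whose tail it is.

A *domino* is a two-way point of charge $e_0$ between clusters of strength greater than 1. It *fires* when it moves to its head.

A *switch* is a two-way point with $\langle z,e_0\rangle=1$ and threshold $\nu^2/2$. Its head has strength 1. Its tail, called its *home*, has strength $\nu^2$ and is shared only with dominoes. Let $b$ be the net number of dominoes that have entered the home. By (2), the switch prefers its head if $b\le-1$ and its home if $b\ge0$. We call these states *on* and *off*.

The cells of the machines will be clusters of strength 1. They are visited by *test points*, whose charges have $e_0$-coordinate 0 and $e_1$-coordinate 1. Call a cell *clean* if the switches in it contribute exactly the charge of its reference set.

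A *reader* is like a switch whose head is a cell, with one of two choices of charge and threshold:

- a *yes-reader* has charge $e_0+e_1$ and threshold $\nu^2+\frac12$;
- a *no-reader* has charge $e_0-e_1$ and threshold $\nu^2-\frac12$.

If $b=-1$ and the cell is clean and contains $j$ test points, then (2) equals $j-\frac12$ and $\frac12-j$, respectively. The two readers do not affect each other, since their charges are orthogonal. A yes-reader attracts test points and a no-reader repels them, so a reader reinforces what it has found.

**Lemma 7.** *Consider a program whose running time and number of switches and cells are at most $t$, where $t\ge N$. It may use three instructions:*

- *turn a switch on or off;*
- *learn whether a clean cell, whose content has settled, contains a test point;*
- *wait until a clean cell contains a test point.*

*With $t^{O(1)}$ further mobile points, where the exponent is absolute, every paced execution carries out this program. At least ten rounds pass between the completion of one instruction and the start of the next.*

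*Proof.* Besides homes, the dominoes use *signals* of strength $\nu^4$ and *junctions* of strength $\nu^2$. Each signal or junction $v$ is either the head of all its dominoes or the tail of all of them. It therefore contributes $\alpha_vn_v$ to (2), where $n_v$ counts its other fired dominoes. A junction or home contributes only $O(\nu^3)$. Each signal has one input domino and is *up* once that domino has fired. We use four elements.

*Outputs.* An output of a signal is a domino with threshold $\nu^4/2$. Its other end is a junction, a home, or a new signal whose input it is. It can fire exactly when the signal is up, and it never returns. Inserting an extra signal reverses the orientation. We can thus meet all orientation requirements, and we can make a domino enter or leave a home.

*Constants.* An input domino with a private tail of strength $\nu^4$ fires if its threshold is $-\nu^4/2$. It does not fire if its threshold is $\nu^4/2$.

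*Logic.* Let a junction have two signal outputs and one domino to a new signal. Threshold $\nu^2/2$ on the last domino gives OR, and threshold $3\nu^2/2$ gives AND.

*Watchers.* Let $v$ have strength $\nu^4$ and three dominoes. The first is a signal output that arms the watcher. The second connects $v$ with a home. The third has threshold $3\nu^4/2$ and raises a new signal after the first two have fired.

Let $q$ be the $e_0$-coordinate of the charge $Z$ of the home. If the second domino has the home as its tail and threshold $\nu^4+3\nu^2/2$, it fires when armed and $q\le-2$. This detects that a switch or reader with $b=-1$ has left. If it has the home as its head and threshold $\nu^4-\nu^2/2$, it fires when armed and $q\ge0$. This detects that a switch with $b=0$ has returned. After the third domino fires, all three stay fired. Following a detection, we do not change the home until this has happened.

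By induction over the moves, no domino fires early and none returns.

To keep time, take a switch with a private head. Turn it on and watch it leave. Then send two dominoes into its home, one of which compensates for the watcher, and watch it return. Then take two dominoes out, and so on. Every $N^2$ such moves form a round. We can thus raise a signal after any prescribed number of rounds.

Unroll the program into a monotone circuit of size $t^{O(1)}$, with two rails per binary digit. For each time step, AND gates combine a timing signal with the computed instruction and send dominoes to the relevant homes. For each time step and cell, provide a fresh pair of readers. Their watchers supply the two rails of the answer. Afterwards both readers are turned off for good, by sending two dominoes into each home. For a waiting instruction, use only the yes-reader, and let the next timing signal wait for its watcher.

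In every round at least one pending domino of the circuit fires. Pauses of $t^{O(1)}$ rounds therefore suffice for the circuit, the switches and the readers to react. ∎

### 4.3 The Instance

Fix a collection of networks $\mathcal M_L$. We add the following points to the blueprint and apply Lemma 6. Reference sets not yet specified are empty.

**Bits and twins.** Each bit is represented by a test point. Its allowed clusters are its two cells, at price 0, and a private *bay* of strength 1, at price $-50$. A switch of charge $e_0-100e_1$ can enter the bay. This raises the effective price to $50$ and *releases* the point.

On each wire we choose $N^{O(1)}$ pairwise nonadjacent bits, away from gates, interlocks and windows. Each of them is represented by two such points, called *twins*. The controller will release one of the two.

Call two of these points adjacent if they have a cell in common. This graph has maximum degree at most 5. Color its edges with $O(1)$ colors so that each class is an induced matching. Color its vertices with $O(1)$ further colors so that vertices within distance two differ. Use one charge coordinate per color. This fixes the absolute constant $d$.

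We can now prescribe any inner product $\tau\in[-1,1]$ for the charges of two adjacent points, by giving them entries $1$ and $\tau-1$ in the coordinate of their edge. Each point also gets an entry of at least 1 in the coordinate of its vertex color, chosen so that $\|z_x\|^2=25$.

Conflicting points get inner product $-1$, and a pair of twins gets $0$. Linked points get the inner product for which $E_{xy}=0$ in Lemma 3, with $a=a_s$ the center of their common cell. Since $p_x$ does not depend on $z_x$, this is well defined, and the value is $o(1)$.

**Magnets.** For each cell and each choice of signs, there is a switch, called a *magnet*, whose charge has inner products $\pm10$ with the points above in that cell. The vertex-color coordinates make this possible.

**Probes.** We add test points of charge $e_1$, called *probes*, until each cell $s$ has exactly $d$ test points. A probe has the same prices and release mechanism as before, but its second cell is private.

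Let $\Gamma_s$ be the $d\times d$ matrix with rows $\frac{2W}{W+1}(a_s-x)$, one for each test point $x$ of $s$. The rows of the bits have a minor of absolute value at least 1 on their vertex-color coordinates. Move each probe by $\pm W^{-2}$ along one of the remaining coordinates, a different one for each probe. The determinant is multi-affine in these displacements, and its leading coefficient has absolute value at least 1. So some choice of signs gives $|\det\Gamma_s|\ge W^{-2d}$, and hence $|\Gamma_s^{-1}|\le\nu^{O(1)}$. We translate the fixed points of each private cell by $O(W^{-2})$ along $e_1$, so that the probe is again equally far from its two centers.

**Scales.** Put $\eta=W^{-2}$. Let $\delta_1=\nu^{-O(1)}$ be sufficiently small, and put $\delta_2=\eta\delta_1$. The noise $\sigma=\nu^{-O(1)}$ is smaller still. We assume that no point is perturbed by more than $\nu\sigma$, which holds with probability $1-o(1)$.

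**Cell items.** Each cell of a network gets $N^{O(1)}$ groups of $O(\log\nu)$ switches of charge $e_0$. By the pigeonhole principle, each group contains disjoint nonempty sets $I$ and $O$ of equal size whose sums differ by at most $W^{-3}$. The pair $(I,O)$ is an *item*. Let $R_s$ be the union of the sets $O$. The program begins by turning these switches on.

*Using* an item means exchanging $O$ for $I$. This keeps the cell clean. The fixed points and item switches in a cell form its *base*, which then has exactly $W$ points. The *value* of the item is
$$v=\frac{\Gamma_s\left(\sum I-\sum O\right)}{W\delta_1}\in\mathbb R^d .$$
By moving one point of $I$ by $O(W^{-2})$, we can give the item any unperturbed value in $[-1,1]^d$.

For a test point $x$ and one of its cells $s$, define $f_{x,s}$ by Lemma 3, using the current base of $s$. Define $E_{xy}$ in the same way for linked points. Put
$$H_x=f_{x,s_1(x)}-f_{x,s_0(x)},\qquad T_{xy}=f_{x,s}+\frac{E_{xy}}{W+2}-f_{x,s'},$$
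where $s$ is the common cell of $x$ and $y$, and $s'$ is the other cell of $x$.

A choice of twins and cell items *calibrates* a machine if the following holds when the chosen points are in their cells and no magnets or readers are present. For every flip between legal states, the $k$-means gain has the same sign as the decrease of $\Psi$.

**Lemma 8.** *With $N^{O(1)}$ instructions, the controller can determine the sign of any $H_x$ or $T_{xy}$. It can also run a calibrated machine on a given input, read the output, and return the points of the machine to their bays.*

*Proof.* Between these operations, all test points are in their bays. To test $H_x$, release $x$ alone. It settles in its cheaper cell, which we then determine.

To test $T_{xy}$, put a magnet that repels $y$ in the other cell of $y$, and release both points. Then $y$ settles in $s$ within two rounds, wherever $x$ is. Afterwards $x$ settles according to the sign of $T_{xy}$, by Lemma 3. We read the clean cell $s'$. Ties have probability zero.

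To run a machine, put a magnet in every cell. It attracts the bits that lie there in the initial state and repels the others. Release one point per bit. The magnets outweigh the conflicts, so each point reaches its place within two rounds. Now remove the magnets one by one, ending with the gate of the starter. A bit stays in place while either of its cells has a magnet. Once neither has one, it stays because the machine is calibrated. Only the starter is an exception.

From then on, moves that create a conflict or enter a bay increase $\Pi$ by at least $1-o(1)$. So the execution is a paced execution of the network. We wait for the designated window and read the others. Finally, we insert the magnets again, which gives every point a fixed order of preference, and turn off the releasing switches. When the points have reached their bays, we remove the magnets. ∎

## 5 Smoothed Analysis

It remains to calibrate the machines. The controller can perform only polynomially many tests, and each returns one sign. We show that this suffices, given a subroutine for random subset sum whose running time is a small power of the inverse precision.

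### 5.1 Technical Preliminaries

We use two standard facts about the sum of $j$ independent uniform variables on $[-1,1]$. Its density is symmetric and unimodal, with maximum $O(j^{-1/2})$. For $j\ge3$, the density is $\Omega(j^{-1/2})$ on $[-2,2]$.

**Lemma 9.** *Fix $q\in\mathbb N$ and $c_1>0$. There are $B=N^{O(1)}$ and an algorithm, the* solver*, with the following property. It receives $\varepsilon\in[2^{-O(N)},1]$, a target $u\in[-1,1]^q$, and $B$ independent uniform vectors from $[-1,1]^q$. With probability at least $0.9$, it finds a subset whose sum is within $\varepsilon$ of $u$. It uses time $N^{O(1)}\varepsilon^{-c_1}$ and space $N^{O(1)}$.*

*Proof.* Let $\tau$ be the largest power of 4 below $\min\{\varepsilon^{c_2},N^{-C_2}\}$, for constants $c_2$ and $C_2$ chosen below.

*Basic search.* Take $2j$ vectors, where $j=O(\log(1/\tau))$ is such that $m=\binom{2j}j\ge\tau^{-q}$. Let $X$ count the $j$-subsets whose sum is within $\tau$ of the target. Then $\mathbb EX=\Omega(m\tau^qj^{-q/2})$. Of two distinct $j$-subsets, each has an element outside the other, so both qualify with probability at most $\tau^{2q}$. Hence $\mathbb EX^2\le2m^2\tau^{2q}$, and $\mathbb P(X>0)=\Omega(j^{-q})$. Exhaustive search in $N^{q+2}$ disjoint groups thus succeeds with probability at least $1-2^{-N}$. It uses $B_0=O(N^{q+3})$ vectors and time $N^{O(1)}\tau^{-O(q)}$.

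*Shrinking.* Tile $[-1,1]^q$ with cubes of side $2\sqrt\tau$. Take a further vector $v$, let $g$ be the center of its tile, and run the basic search with target $-g$. Add $v$ to the sum found. Given $g$ and the other vectors, the result is uniform on a translate of $[-\sqrt\tau,\sqrt\tau]^q$ by at most $\tau$. Up to total variation distance $O(\sqrt\tau+2^{-N})$, we have turned $B_0+1$ uniform vectors into one uniform vector of scale $\sqrt\tau$.

Repeating this on disjoint sets produces $B_0$ vectors of each scale $\tau^{i/2}$, for $0\le i\le\lceil2/c_2\rceil$. One basic search per scale reduces the distance to $u$ below $\varepsilon$. Choose $c_2$ small enough for the time bound. The number $B$ of vectors is then $N^{O(1)}$. Choose $C_2$ so that $B\sqrt\tau=o(1)$. Truncating the inputs to $N^{O(1)}$ digits changes no comparison, with probability $1-o(1)$. ∎

### 5.2 Measuring the Noise

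Consider items with unknown values in $\mathbb R^q$, and write $v(S)$ for the total value of a set $S$ of items. Let $G$ be an unknown map into $\mathbb R^q$ such that
$$|G(0)|\le1,\qquad G-\mathrm{id}\ \text{ is $\eta$-Lipschitz on }[-\nu,\nu]^q. \tag{3}$$
A *query* $S$ returns the signs of the coordinates of $G(v(S))$.

Put $K=N^2B^2$. An *$\varepsilon$-converter* is a procedure that maps each $u\in[-KN,KN]^q$ to a set $S(u)$ of items with
$$|v(S(u))-\Lambda u|\le\varepsilon .$$
Here $\Lambda$ is a fixed matrix with $|\Lambda-\mathrm{Id}|\le\eta$, which need not be known.

A *ruler* consists of $KN$ items for each positive and each negative coordinate vector, together with items for the multiples $2^{-1},\dots,2^{-N}$ of these vectors. Each value must be correct within $\eta^2$. Rounding $u$ to a dyadic grid of spacing $\Theta(\eta)$ turns a ruler into an $\eta$-converter with $\Lambda=\mathrm{Id}$.

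**Lemma 10.** *Let $2^{-O(N)}\le\varepsilon_*\le\eta$. Suppose we have a ruler and $N^{O(1)}$ further items whose values are uniform on $[-1,1]^q$ and independent of each other and of $G$. Then a randomized algorithm constructs an $\varepsilon_*$-converter with probability $1-2^{-\Omega(N)}$. Constructing and evaluating it takes $N^{O(1)}$ steps, queries, and solver calls. The calls have precision parameter at least $\varepsilon_*/N^{O(1)}$.*

*If $q=1$ and $G(y)=G(0)+y$, then with probability $1-N^{O(1)}\varepsilon_*$ every query of the construction has $|G|\ge\varepsilon_*^2$.*

*Proof.* We turn an $\varepsilon$-converter into an $(\varepsilon/2)$-converter on fresh items, and repeat this $O(N)$ times. Condition on $G$ and on everything used so far.

*Reading a value.* By (3), $G$ has a zero $y^*$ with $|y^*|\le2$. Take a set of fresh items with total value $y$, where $|y|\le KN/2$. Put $u^*=\Lambda^{-1}(y^*-y)$.

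Start with $u=0$ and $r=0.6KN$, so that $|u-u^*|\le r$. Query the set together with $S(u)$. This returns the signs of $u-u^*$, up to an error of $O(\eta r)+2\varepsilon$ in each coordinate. Move each coordinate of $u$ by $r/2$ against its sign. If $r\ge20\varepsilon$, then now $|u-u^*|\le2r/3$, and we replace $r$ by $2r/3$. All iterates satisfy $|u|\le0.9KN$. When $r<20\varepsilon$, output $-u$. The output is
$$\mathrm{read}(y)=\Lambda^{-1}(y-y^*)+\mathrm{err}(y),\qquad|\mathrm{err}(y)|\le20\varepsilon .$$
Crucially, $\mathrm{err}$ is a fixed function of $y$. We set it to zero outside the range above.

*Averaging the error.* Let $t$ be the total value of $2K^2$ fresh items, and let $F(v)=\mathbb E\,\mathrm{err}(t+v)$. The density of $t$ is $p*p$, where $p$ is the density of a sum of $K^2$ items. By unimodality, each first partial derivative of $p$ has $L^1$-norm $O(1/K)$. The first derivatives of $F$ are therefore $O(\varepsilon/K)$, and its second derivatives are $O(\varepsilon/K^2)$. For $|v|\le1$, this gives
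$$F(v)-F(0)=Av+O(\varepsilon/K^2),\qquad |A|=O(\varepsilon/K).$$
Define $\Lambda'$ by $\Lambda'^{-1}=\Lambda^{-1}+A$. It does not depend on the fresh items. Over all repetitions, the matrix changes by only $O(\eta/K)$.

Take $J=NK^4$ independent copies $t_1,\dots,t_J$ of $t$. For another fresh item with value $v$, compute
$$\hat v=\frac1J\sum_{i=1}^J\bigl(\mathrm{read}(t_i+v)-\mathrm{read}(t_i)\bigr).$$
By Hoeffding's inequality, with probability $1-2^{-\Omega(N)}$ all arguments are in range and
$$|\hat v-\Lambda'^{-1}v|\le\mu,\qquad\text{where }\mu=\Theta(\varepsilon/K^2).$$
We may round $\hat v$ to a dyadic vector within this bound.

*The new converter.* Measure $KN$ blocks of fresh items in this way. Each block consists of $N^2$ groups of $B$ items. Add to each $\hat v$ an independent vector $\xi$, uniform on $[-10qB\mu,10qB\mu]^q$. Only the leading digits of $\xi$, which the solver reads, need to be generated.

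Fix a target in $[-1,1]^q$ and a group, and run the solver with precision $\mu$. The vectors $\Lambda'^{-1}v+\xi$ of the group are within total variation distance $o(1)$ of independent uniform vectors. Let $\pi$ be the probability, given the values $v$ of the group, that the solver succeeds on them. Then $\mathbb E\pi\ge0.8$.

Given all values and accurate measurements, replacing $\Lambda'^{-1}v$ by $\hat v$ changes the input distribution by at most $1/20$. Under this conditioning the groups fail independently, each with probability at most $1.05-\pi$. The variables $\pi$ of different groups are independent. So the probability that the measurements are accurate and all groups of a block fail is at most $4^{-N^2}$. A union bound covers all blocks and all $2^{O(N)}$ targets on a grid of spacing $\mu$.

To convert $u$, round $u/(KN)$ to this grid, and take from each block the subset of its first successful group. Each block contributes an error of $O(B^2\mu)$. The total error with respect to $\Lambda'$ is
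$$O(KN\cdot B^2\varepsilon/K^2)=O(\varepsilon/N)\le\varepsilon/2 .$$

For the last claim, note that for $q=1$ each converter uses at most $N^{O(1)}/\varepsilon_*$ different sets $S(u)$. Each query also contains some $t_i$, which is independent of these sets and has bounded density. A union bound finishes the proof. ∎

### 5.3 Calibrating the Machines

Moving the cluster centers changes only the numbers $f_{x,s}$. The next lemma shows that this leaves one uncontrolled quantity per wire. Fix a choice of twins. The *free quantities* are the $H_x$ of all bits and the $E_{xy}$ of all links except the last link of each wire.

**Lemma 11.** *Any prescribed change of the free quantities is produced by a unique change of the $f_{x,s}$. On a wire $w$, this change is a linear combination, with coefficients $O(1)$, of the changes prescribed on $w$ and its two gates.*

*For the last link $xy$ of $w$, we have*
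$$E_{xy}=\rho_w+\ell_w, \tag{4}$$
*where $\ell_w$ is such a combination of free quantities. The number $\rho_w$ does not depend on the centers. It is the alternating sum of the squared distances along $w$, plus a combination of the squared distances within its two gates.*

*Proof.* Write $f_{x,s}=g_x\pm H_x/2$. Each link gives an equation
$$g_x+g_y=\|x-y\|^2-E_{xy}\pm H_x/2\pm H_y/2 .$$
The three equations of a gate determine its three values $g_x$. Starting from the first bit of a wire, the equations of all links but the last determine the inner values one after another. Substituting into the last equation gives (4). ∎

**Wire items.** The twins give us control over $\rho_w$. Replacing a point by its twin is an item of the wire, and its value is the change in $\rho_w/\delta_2$. These values add up, because the bits with twins are nonadjacent.

In the construction so far, all $H_x$ and $E_{xy}$ vanish, for every choice of twins. So all these values are zero. If $y$ and $y'$ are the neighbors of a twin on its wire, then $\rho_w$ is affine in the position of the twin, with gradient $\pm2(y-y')$. The vertex colors ensure $\|y-y'\|\ge1$. By moving the twin by $O(\delta_2)$, we can therefore give the item any unperturbed value in $[-1,1]$.

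We now complete the instance. Each cell and each wire gets a ruler and the further items required by Lemma 10. This determines $M=N^{O(1)}$. The unperturbed values of the further items are drawn independently and uniformly.

Condition on the Gaussian noise. For small enough $\sigma$, it changes each value by an affine map within $\eta^2$ of the identity. The rulers remain valid, and the further values of each cell or wire are within total variation distance $O(\nu\eta^2)$ of independent uniform values. We may thus treat them as uniform, at a total cost of $o(1)$ in probability.

**Lemma 12.** *Let $\varepsilon=10^{-5L}W^{-6}$. With probability $1-O(1/\nu)$, the controller can calibrate $\mathcal M_L$ using $N^{O(1)}$ steps and solver calls. The calls have precision parameter at least $\varepsilon^3/N^{O(1)}$.*

*Proof.* We proceed in four steps.

*Step 1: converters for the cells.* Fix a cell $s$, and use no items in other cells. If the items used in $s$ have total value $y$, the center of its base is shifted by $\delta_1\Gamma_s^{-1}y$. Let $G(y)$ list the numbers $(f_{x,s}-f_{x,s'})/\delta_1$ for the $d$ test points $x$ of $s$, where $s'$ is the other cell of $x$.

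The rows of $\Gamma_s$ are the gradients of the $f_{x,s}$ at $a_s$, before the twins are moved and the noise is added. Hence (3) holds if $\delta_1$ and $\sigma$ are small enough. The map $G$ does not depend on the values drawn for the cell items, and Lemma 8 implements queries. Lemma 10 gives an $\varepsilon^3$-converter.

The controller can now change the $f_{x,s}$ of a cell by any prescribed vector $\phi$ within its range, with error
$$O(\eta|\phi|+\delta_1\varepsilon^3). \tag{5}$$

*Step 2: zeroing the free quantities.* Fix a choice of twins. Let $T$ be the vector of all $H_x$ of bits and all $T_{xy}$ of free links. Initially $|T|=O(\delta_2)$.

Each entry of $T$ can be measured. We vary $f_{x,s'}$ through the converter of $s'$, locate a change of sign by bisection, and restore the old setting. By (5), the result has error $O(\eta|T|+\delta_1\varepsilon^3)$.

Since $T_{xy}=\pm H_x+E_{xy}/(W+2)$, Lemma 11 gives a change of the $f_{x,s}$ that would cancel the measured vector. Its size is $O(MW)$ times the size of that vector. After applying it, the new vector $T$ has size
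$$O(\eta MW|T|+\delta_1\varepsilon^3).$$
As $\eta MW=M/W$, after $N$ repetitions we have $|T|=O(\delta_1\varepsilon^3)$. The total change is $O(MW\delta_2)=o(\delta_1)$, so it stays in range. All free quantities are now $O(W\delta_1\varepsilon^3)$.

*Step 3: converters for the wires.* After Step 2, the last link $xy$ of a wire $w$ satisfies
$$(W+2)T_{xy}=\rho_w\pm O(MW\delta_1\varepsilon^3)=\rho_w\pm o(\delta_2\varepsilon^2)$$
by (4). So for any choice of twins we can find the sign of $\rho_w$, provided $|\rho_w|\ge\delta_2\varepsilon^2$.

Apply Lemma 10 with $q=1$ and $G=\rho_w/\delta_2$. By its last claim, all queries are answered correctly with the required probability. We obtain an $\varepsilon$-converter. Bisection finds an input of this converter at which $|\rho_w|=O(\delta_2\varepsilon)$. Starting from this input, we can reach any target $\rho^*$ with $|\rho^*|\le\delta_2$, up to an error of $O(\eta|\rho^*|+\delta_2\varepsilon)$.

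*Step 4: setting the weights.* Put $\gamma=\delta_2/W^2$ and write
$$\gamma\Psi=\text{const}+\sum_xH^*_x\,[x\text{ has value }1]+\sum_{\text{links }xy}\frac{E^*_{xy}}{W+2}\,[x\text{ and }y\text{ lie in the same cell}].$$
Then $H^*_x=O(\gamma\omega_x)$ and $E^*_{xy}=O(W\gamma\omega_x)$. Inserting these targets into (4) defines targets $\rho^*_w=O(MW\gamma\omega_x)$.

Choose the twins for these targets by Step 3. Zero the free quantities by Step 2. Then apply the change from Lemma 11 that takes the free quantities from zero to their targets.

This change has size $O(MW\gamma\omega_x)$ in the cells of $x$, because it is determined locally and nearby units are comparable. By (5), the free quantities at $x$ have error $O(\eta MW\gamma\omega_x+W\delta_1\varepsilon^3)$. By (4), the remaining $E_{xy}$ have error
$$O(\eta M^2W\gamma\omega_x+MW\delta_1\varepsilon^3+\delta_2\varepsilon).$$
Since $\omega_x\ge10^{-5L}$, all these errors are $O(M^2\gamma\omega_x/W)$.

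A cell holds at most three bits in a legal state. Replacing $W+\#U$ by $W+2$ in Lemma 3 therefore changes a gain by only $O(\gamma\omega_x/W)$. So the gain of a legal flip of $x$ differs from the decrease of $\gamma\Psi$ by $o(\gamma\omega_x/M)$. By Lemma 5, the two have the same sign. ∎

We can now let each machine help to calibrate the next.

*Proof of Theorem 1.* Put $L_0=\lceil\lambda\log_2\nu\rceil$. The absolute constant $\lambda>0$ is chosen so that Lemma 7 needs at most $\nu/10$ points for a program of running time $\nu^{2\lambda}$.

For $L\ge L_0$, the precision in Lemma 12 satisfies $\varepsilon\ge2^{-C_1L}$, with an absolute constant $C_1$. Take $c_1=1/(10C_1)$ in Lemma 9. This fixes $B$, the tape length $Q$ needed by the solver, and all other quantities $N^{O(1)}$. Finally, choose $C_0$ large. Every solver call for calibrating $\mathcal M_L$ or $\mathcal M_{L+1}$ then takes at most
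$$N^{O(1)}\cdot2^{3c_1C_1(L+1)}\le2^L$$
steps.

The instance contains the machines $\mathcal M_{L_0},\dots,\mathcal M_N$, each simulating the solver. The controller executes the following program.

1. Calibrate $\mathcal M_{L_0}$, performing the solver calls directly.
2. For $L=L_0,\dots,N-1$, calibrate $\mathcal M_{L+1}$, running each solver call on $\mathcal M_L$.
3. Start $\mathcal M_N$ on any halting input.

Waiting for a machine is a single instruction. The program thus has running time $N^{O(1)}2^{L_0}\le\nu^{2\lambda}$, and the blueprint has at most $\nu$ mobile points and clusters. The random digits of the program are supplied as constants. They affect only the thresholds of the corresponding dominoes, so they are independent of the geometry of the machines.

Let $\mathcal C^0$ put all fixed points in their own clusters, all two-way points in their tails, and all test points in their bays. By Lemma 6, $k$-means++ returns $\mathcal C^0$ with probability $1-o(1)$. By Lemma 12, all calibrations succeed with probability $1-o(1)$. The outcomes of the tests do not depend on the order of the moves. Hence every paced execution from $\mathcal C^0$ starts $\mathcal M_N$, and has between $2^N$ and $2^{O(N)}$ iterations. This covers all sweep rules.

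For the random rule, recall that every point has at most two improving moves. Suppose $x$ has an improving move throughout a stretch. The probability that a given other point moves $N^2$ times before $x$ does is at most $(2/3)^{N^2}$. A union bound over pairs of points and $2^{O(N)}$ starting times shows that the execution is paced with probability $1-o(1)$.

The probabilities so far include the random choices made in the construction. By averaging, we can fix these choices. We scale the instance by a constant and translate it into $[0,1]^d$. We separate coinciding points by displacements of $o(\sigma/n)$, which changes the distribution of the perturbed instance by $o(1)$. Both $n$ and $k$ are $N^{\Theta(1)}$. So $\sigma=n^{-C}$ is small enough for some constant $C$, and $2^N\ge2^{n^c}$ for some constant $c>0$. ∎

*Proof of Theorem 2.* Take $N$ polynomial in the length of the word, so that the language is decided in space $N$ and time $2^N$. Let the last machine $\mathcal M_N$ simulate the deciding Turing machine on this word, and do not return its points to their bays. Mark a bit of the window that shows acceptance, and a fixed point of that window.

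All steps of the construction take polynomial time. In particular, the pigeonhole step searches the subsets of only $O(\log\nu)$ points. Coordinates need only be computed to within $o(\sigma/n)$. We keep the random choices of the construction as the randomness of the reduction. ∎

## 6 Discussion

Theorem 1 separates the two classical $k$-means heuristics under inverse polynomial noise. Lloyd's method has polynomial smoothed running time from every start. The cyclic Hartigan–Wong method does not, even from the start chosen by $k$-means++.

**Pivot rules.** The controller learns that a move is not improving by waiting and seeing that it does not happen. This requires that improving moves are not postponed for too long. The greedy rule, which always takes the largest gain, lacks this property, and our proof does not cover it. Nor does it cover the specific two-stage schedule of the original implementation [4]. Whether the greedy rule has polynomial smoothed running time from a start that is independent of the noise seems to be the natural next question.

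**Parameters.** Our dimension is a large constant, $k$ grows polynomially with $n$, and $\sigma$ is a small inverse polynomial. We have not optimized any of these. Polynomial growth of $k$ is necessary for a bound of the form $2^{n^c}$ in fixed dimension with $\sigma=1/\mathrm{poly}(n)$, by the upper bound of [8]. We do not know whether Theorem 1 holds in the plane, for constant $\sigma$, or for uniformly random seeds.

**Other local search algorithms.** Lemmas 9 and 10 do not refer to clustering. They need only nearly additive adjustments and access to the signs of gains. They may therefore help to extend other smoothed lower bounds, such as that of [9], to natural pivot rules.
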